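# Shielded Simplices for Polytope Distance: A Quadratic Oracle Lower Bound and the Limits of Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric SVM solvers compute the distance between two convex hulls by repeatedly asking for the best point in a direction. They converge linearly, at a rate set by the pyramidal width near the optimal face, so their guarantees carry a factor $\log(1/\varepsilon)$. We determine how much of this factor is necessary. Consider instances in $\mathbb R^d$ with diameter at most $1$, optimal face of dimension below $s$, and local width at least $1/\kappa$. When $\kappa$ and $1/\varepsilon$ exceed a fixed power of $d$, the number of linear minimisation calls needed to find the distance to within $\varepsilon$ is
$$d\cdot\min\{\log(1/\varepsilon),\ s\log\kappa\},$$
up to a factor $O(\log s)$. The lower bound applies to every randomised algorithm, and also to identifying the optimal face. In particular, with polynomially many points and inverse-polynomial local width, the exact distance needs $\Omega(d^2)$ calls, although every inverse-polynomial accuracy costs only $O(d\log d)$. A deterministic algorithm with polynomial arithmetic attains the upper bound. The lower bound is for the local width; its analogue for the global pyramidal width remains open.

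## 1 Introduction

The maximum-margin separator of two point sets is determined by the closest points of their convex hulls [2]. The Triangle Algorithm [3], the Mitchell–Demyanov–Malozemov (MDM) method [4], Wolfe's method [5] and the Frank–Wolfe (FW) variants [6] all approach these points by minimising linear functions over the hulls.

Gupta [1] analyses a block version of MDM with $k$ transfers per scan. It converges linearly with rate constant $\rho=(\delta/M)^2/16$, where $\delta$ is the pyramidal width and $M$ the diameter. Its screening rule removes the zero-weight points off the optimal faces after about $(k/\rho)\log(1/\tau)$ iterations, where $\tau$ is the smallest nonzero score margin.

These guarantees grow without bound as the accuracy $\varepsilon$ or the margin $\tau$ tends to zero, however well conditioned the polytope is. The standard lower bounds for FW methods [10, 11, 12] do not say whether this is necessary. They count the vertices needed to represent a solution, so they stop at about $d$ calls. They leave open that the solution of a well-conditioned instance could be found exactly in nearly linearly many calls. For the local width that governs linear convergence [7], we show that it cannot. Our contributions:

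1. **A quadratic lower bound** (Theorem 6). On *shielded simplices* (§3), every randomised algorithm needs $\Omega(d\min\{\log(1/\varepsilon),s\log\kappa\}/\log s)$ calls to estimate the distance. The factor $\log(1/\varepsilon)$ is therefore necessary down to $\varepsilon=\kappa^{-\Theta(s)}$. To our knowledge this is the first lower bound superlinear in $d$ for arbitrary algorithms on polytopes of inverse-polynomial local width.
2. **The cost of finding the optimal face** (Corollary 7). The same bound holds for finding the support vectors, with $\tau$ in place of $\varepsilon$.
3. **A matching algorithm** (Proposition 5). The exact solution can be found with $O(sd\log(d\kappa))$ calls on arbitrary real data. This bound involves neither $\varepsilon$ nor $\tau$.

## 2 Setting

For finite sets $V,W\subset\mathbb R^d$, let $A=\{v-w:v\in V,\ w\in W\}$ be the set of *atoms* and let $Z=\operatorname{conv}A$. Polytope distance is the problem
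$$\min_{z\in Z}F(z),\qquad F(z)=\tfrac12\|z\|^2 .$$
Its minimiser $z^*$ is the normal of the SVM separator, and $\delta^*=\|z^*\|$ is the distance. We scale the data so that $\operatorname{diam}Z\le1$.

**Oracle.** A *call* takes any $u\in\mathbb R^d$ and returns an atom minimising $\langle u,a\rangle$. Ties are broken by a fixed rule that is part of the instance. Algorithms may use randomness and unlimited computation. A method that reads the scores of all points is outside this model, because $d$ such scans reveal the data.

**Local width.** Let $G$ be the smallest face of $Z$ containing $z^*$; we call it the optimal face. Put
$$\delta_G=\min\big\{\operatorname{dist}(\operatorname{aff}H,\ \operatorname{conv}(A\setminus H)):\ H\text{ a nonempty face of }G,\ H\ne Z\big\}.$$
Replacing $\operatorname{aff}H$ by $H$ does not change the minimum (see [8, Lemma 3.3] and [9]). So $\delta_G$ is the localised facial distance of Peña and Rodríguez [7, Theorem 3]. It bounds the linear rate of away-step FW [7, Theorem 4], and it is at least the pyramidal width $\delta$ [7, Theorems 1 and 2]. Our proofs use only the definition. The *margin* $\tau$ is the smallest positive value of $\langle z^*,a-z^*\rangle$ over $a\in A$.

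**Complexity.** Let $T(d,s,\kappa,\varepsilon)$ be the smallest worst-case number of calls with which a randomised algorithm outputs $\delta^*$ to within $\varepsilon$, with probability at least $2/3$, on every instance satisfying
$$\operatorname{diam}Z\le1,\qquad \dim G<s,\qquad \delta_G\ge1/\kappa .$$
The algorithm knows the four parameters. The case $\varepsilon=0$ is the exact problem.

## 3 Shielded simplices

The optimal face of a hard instance is a simplex $\operatorname{conv}\{g_0,\dots,g_J\}$. Each vertex $g_j$ lies behind a *level* of decoys. To get past a level, an algorithm must learn a hidden tilt in a space of dimension at least $d/2$, at a cost of about one call per coordinate. All $J$ levels use the same space, which produces the quadratic bound.

Nested shields alone would make the optimal face badly conditioned. We prevent this by giving each level a secret *tag*, a vertex of a regular polygon. The secret tags expose the simplex with a large gap, but a query almost never selects one by chance.

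**Parameters.** Fix integers $d\ge64$, $1\le J\le d/8$ and $R\ge1$. Put
$$D=d-4J,\qquad N=JRD,\qquad K=17N,\qquad P=32J,$$
$$\eta_q=\frac{P^{-q}}{d},\qquad \zeta=\frac{(2P)^{-(R+1)}}{d^3},\qquad \omega=\frac{\zeta}{8d}.$$
Level $j\le J$ consists of the *stages* $(j,1),\dots,(j,R)$, with
$$c_{j,q}=\Big(1-\frac1{2J}\Big)^{(j-1)R+q},\qquad \gamma_{j,q}=4c_{j,q}\,\eta_{q+1}.$$
Split $\mathbb R^d$ orthogonally into a space $\mathbb R^D$ with basis $e_1,\dots,e_D$, unit vectors $n_1,\dots,n_J$ and $x_1,\dots,x_J$, and planes $Y_1,\dots,Y_J$. The *tags* $T_j\subset Y_j$ are the $K$ vertices of a regular polygon on the unit circle.

**Secrets.** These are tags $y_j\in T_j$, sign vectors $\sigma_{j,q}\in\{\pm1\}^D$, and one bit $\theta\in\{1,2\}$. Define
$$\beta_{j,q}=\sum_{i=1}^q\eta_i\sigma_{j,i},\qquad \beta_j=\beta_{j,R},\qquad \nu_j=n_j+\beta_j .$$
Let $r_j$ be the component of $\nu_j$ orthogonal to $\nu_1,\dots,\nu_{j-1}$. With $\theta_j=1$ for $j<J$ and $\theta_J=\theta$, put
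$$b_j=x_j+\zeta(y_j-\theta_jr_j),\qquad g_0=0,\qquad g_j=b_1+\dots+b_j .$$

**Decoys.** For $p\in\mathbb R^D$ let
$$L_{j,q}(p)=p-\sum_{l<j}\langle\beta_l,p\rangle n_l-\langle\beta_{j,q},p\rangle n_j ,$$
and let
$$C_j=\{0\}\cup\{\pm n_l:l>j\}\cup\{x_l+\zeta t:\ l>j,\ t\in T_l\}.$$
The decoys of stage $(j,q)$ are the points
$$g_{j-1}+(x_j+\zeta t)+\big(L_{j,q}(p)-\gamma_{j,q}n_j\big)+\psi, \tag{1}$$
where
$$p\in\{\pm c_{j,q}e_i:i\le D\},\qquad t\in T_j\setminus\{y_j\},\qquad \psi\in2(J-j)\,C_j .$$

**The instance.** The set $V$ consists of $g_0,\dots,g_J$ and all decoys, so $|V|=\operatorname{poly}(d,R)$. The set $W$ is the single public point $\bar x=\sum_{j=1}^J\omega^jx_j$. Both are finally scaled by $1/(2d)$.

List $V$ in the order $g_0$, stages $(1,1),\dots,(1,R)$, $g_1$, stages $(2,1),\dots,(2,R)$, and so on up to $g_J$. Within a stage, order the decoys lexicographically by $i$, the sign of $p$, $t$ and $\psi$, using fixed orders on $T_j$ and $C_j$. The oracle returns the first optimal point in this list.

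**A matching algorithm.** Algorithm 1 finds one new affinely independent atom of $G$ per round. To *solve* a polytope $Q$ of diameter at most $\varrho$ means to find a convex combination of at most $d+1$ oracle answers within $\alpha\varrho$ of the minimum-norm point of $Q$.

> **Algorithm 1** (exact distance, given $\kappa\ge1$). Set $\alpha=1/(4(d+1)\kappa^3)$.
>
> 1. Solve $Z$ with $\varrho=1$. Let $a_0$ be the atom of largest weight, and set $B=\{a_0\}$.
> 2. Let $\Pi$ be the orthogonal projector onto $(B-a_0)^\perp$, and put $p=\Pi a_0$. With one call, compute $g=\max_{a\in A}\langle p,a_0-a\rangle$. If $g=0$, return $p$.
> 3. Set $\varrho=\kappa^2g$. Solve $Q=p+\varrho\,\Pi(Z-a_0)$, obtaining $z'=p+\varrho\sum_a\lambda_a\Pi(a-a_0)$.
> 4. Add to $B$ an atom maximising $\lambda_a\|\Pi(a-a_0)\|$, and go to step 2.

Minimising $\langle u,\cdot\rangle$ over $Q$ takes one call, in direction $\Pi u$.

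## 4 Analysis

All proofs are in Appendix A. Write $\Lambda=d^{14}(128J)^R$.

**Lemma 1 (Geometry).** *For every choice of the secrets, the scaled instance has diameter at most $1$, and $G$ is the simplex with the $J+1$ vertices $(g_j-\bar x)/(2d)$. Moreover,*
$$\delta_G\ge\Lambda^{-1},\qquad \delta^*\ge\Lambda^{-2},\qquad \tau\ge\Lambda^{-4J}.$$
*Changing $\theta$ alone changes $\delta^*$ by more than $2\Lambda^{-4J}$.*

The bound on $\delta_G$ has no exponential dependence on the number of levels. This is what the tags provide.

In the next lemma the *score* of a point $a$ is $\langle u,a\rangle$, and the oracle maximises it. This only changes the sign of the query.

**Lemma 2 (Shielding).** *Fix a stage $(j,q)$ and a direction $u$, with component $u^D$ in $\mathbb R^D$. Put*
$$v=\langle u,n_j\rangle,\qquad \xi=u^D-\sum_{l<j}\langle u,n_l\rangle\beta_l-v\beta_{j,q}.$$
*Suppose that some tag other than $y_j$ maximises the score on $T_j$, and that $\|\xi\|_\infty\ge\eta_q|v|$. Then some decoy of stage $(j,q)$ scores at least as much as every point listed after that stage.*

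So a query gets past a stage only if it selects the secret tag or is correct about all $D$ signs of $\sigma_{j,q}$.

**Proposition 3 (Hidden bit).** *Draw the secrets independently and uniformly. An algorithm that makes at most $JRD/4$ calls guesses $\theta$ with probability at most $9/16$, even if it is told all other secrets after its last call.*

The next two results give the upper bound.

**Lemma 4 (Approximate solves).** *For $0<\alpha\le1/2$, a polytope can be solved deterministically with $O(d\log(d/\alpha))$ calls and $\operatorname{poly}(d,\log(1/\alpha))$ real arithmetic operations.*

**Proposition 5 (Exact solution).** *If $\operatorname{diam}Z\le1$ and $\delta_G\ge1/\kappa$, Algorithm 1 returns $z^*$ after at most $\dim G+1$ solves. It uses $O((\dim G+1)\,d\log(d\kappa))$ calls and $\operatorname{poly}(d,\log\kappa)$ real arithmetic operations.*

**Theorem 6 (Oracle complexity of polytope distance).** *Let $d\ge64$, $2\le s\le d$, $\kappa\ge d^{32}$ and $0\le\varepsilon\le d^{-128}$. Put $\ell=\min\{\log(1/\varepsilon),\ s\log\kappa\}$. Then, for an absolute constant $C$,*
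$$\frac{d\,\ell}{2048\,\log s}\ \le\ T(d,s,\kappa,\varepsilon)\ \le\ C\,d\,\ell .$$
*The upper bound is deterministic. The lower bound holds even when $W$ is a single known point and $|V|=\operatorname{poly}(d,\log\kappa)$.*

The two bounds agree up to a constant for bounded $s$, and up to $O(\log d)$ in general.

**Corollary 7 (Exact distance and support vectors).**

*(a) There are instances with $\operatorname{poly}(d)$ points and $\delta_G,\delta^*\ge d^{-O(1)}$ on which computing $\delta^*$ exactly needs $\Omega(d^2)$ calls. For $\varepsilon=d^{-O(1)}$, $O(d\log d)$ calls suffice on every instance.*

*(b) The lower bound of Theorem 6 also holds for outputting the support of an optimal convex combination, on instances with margin $\tau\ge\varepsilon$.*

Finding $z^*$ to within $\varepsilon$ also estimates $\delta^*$. So does closing the certified relative gap of [1] to $\varepsilon$, since $\delta^*\le1/2$ on the hard instances. The lower bound therefore covers both tasks.

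It also covers oracles that return the $k$ best points, as used by the block steps of [1]. Repeating each point $k$ times leaves $s$, $\kappa$ and $\tau$ unchanged and makes the $k$ answers identical.

## 5 Related work

**Linear convergence.** Linear rates on polytopes are proved in [1, 6, 7, 20]. The lower bounds of Jaggi [10] and Lan [11] rest on sparsity, and Garber [12] shows that FW-type methods depend on the dimension even when the optimal face is small. Exponential lower bounds are known for Wolfe's method [21, 22], but they concern that method alone. Recent work studies linear-oracle complexity over strongly convex sets [23] and with logarithmic dependence on the accuracy [24].

**Lower bounds by hidden signs.** One level of our construction adapts the coordinatewise bisection of Nemirovski and Yudin [13]. The sign-revealing argument is close to the string guessing of Braun, Guzmán and Pokutta [14]. Their $\Omega(d\log(1/\varepsilon))$ bounds impose no conditioning at the optimum. The new ingredients here are the reuse of one search space at many levels and the tags, which keep $\delta_G$ large while the number of levels grows.

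**Exact solutions.** Algorithm 1 follows the variable-fixing pattern of Tardos [17] and Frank and Tardos [18]. Its rescaled polytope is related to the local oracle of Garber and Hazan [20]. The closest result is by Dadush, Végh and Zambelli [19]. They solve real linear programs exactly with $O(d^2\log(d/\delta'))$ separation calls, where $\delta'$ measures the conditioning of all linearly independent sets of constraints. They also show that no bound in $d$ alone is possible. Our objective is quadratic, and $\delta_G$ involves only the faces of $G$.

## 6 Conclusion

At a fixed local width, each further digit of the distance costs about $d$ calls until the error reaches $\kappa^{-\Theta(s)}$. Beyond that point the exact solution is available at no further asymptotic cost. When the optimal face has dimension proportional to $d$ and the local width is inverse-polynomial, exact distance is quadratic in $d$ while approximation is nearly linear.

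Limitations: the hard instances have large local width, but we do not bound their global pyramidal width, so only the upper bound carries over to $\delta$. A factor $\log s$ separates the bounds. The exponents $32$ and $128$ are not optimised. Algorithm 1 needs $\kappa$ and returns $z^*$ without convex weights.

## Appendix A. Proofs

**Conventions.** In the first three proofs we work with $V$ before scaling, and the oracle maximises the score. For a decoy (1) we write $w=L_{j,q}(p)-\gamma_{j,q}n_j$. The *heights* of a vector are its coordinates along the $n_l$. We set $\beta_{j,0}=0$.

The definitions give
$$\|\beta_{j,q}\|_\infty\le2\eta_1,\qquad \|\beta_j-\beta_{j,q}\|_\infty\le2\eta_{q+1},\qquad 2^{-R}\le c_{j,q}\le1, \tag{2}$$
$$24\zeta\le\gamma_{j,q}\le\eta_1,\qquad 3J\sqrt d\,\zeta\le\frac{c_{j,q}}{4J}. \tag{3}$$
Here we used $(1-\frac1{2J})^J\ge\frac12$, $\gamma_{j,q}\ge8d^2\zeta$ and $12J^2\sqrt d\le d^3$.

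The vector $r_j$ has height $1$ along $n_j$ and height $0$ along $n_l$ for $l>j$. Also $\|r_j\|^2\le\|\nu_j\|^2\le2$. Hence the $b_j$ are mutually orthogonal, and
$$1+2\zeta^2\le\|b_j\|^2\le1+9\zeta^2 .$$

For a decoy of stage $(j,q)$ we have $\langle\nu_j,w\rangle=\langle\beta_j-\beta_{j,q},p\rangle-\gamma_{j,q}$. With (2) and the definitions of $L_{j,q}$ and $C_j$,
$$w\perp\nu_1,\dots,\nu_{j-1},\qquad -\tfrac32\gamma_{j,q}\le\langle\nu_j,w\rangle\le-\tfrac12\gamma_{j,q},\qquad \psi\perp\nu_1,\dots,\nu_j. \tag{4}$$
Every height of $w$ is at most $3\eta_1\le1/d$ in absolute value. Consequently every point of $V$ has norm at most $\sqrt{2J}+\sqrt2+2+3(J-1)\le5J\le d$.

### Proof of Lemma 1

The norm bound gives $\operatorname{diam}V\le2d$, so the scaled diameter is at most $1$. We also have
$$1/\omega=8d^4(64J)^{R+1}\le\Lambda .$$

*The optimal face.* Put $\mu_j=1/\|b_j\|^2\in[\frac12,1]$ and $u_j=x_j-\mu_jb_j$. The $u_j$ are mutually orthogonal and are orthogonal to every $b_l$. Their norms satisfy $\|u_j\|^2=1-\mu_j\in[\zeta^2,9\zeta^2]$. Write $\bar x=\bar y+\bar u$, where
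$$\bar y=\sum_j\omega^j\mu_jb_j,\qquad \bar u=\sum_j\omega^ju_j .$$
The coefficients $\omega^j\mu_j$ are positive, below $1$ and strictly decreasing. So $\bar y$ lies in the relative interior of the simplex $S=\operatorname{conv}\{g_0,\dots,g_J\}$. Moreover $\langle\bar u,g_l\rangle=0$ for every $l$.

Let $a$ be a decoy of stage $(j,q)$. By (4), $\langle u_l,a\rangle=0$ for $l<j$, and $\langle r_j,w\rangle=\langle\nu_j,w\rangle$. Using (3) and (4),
$$\langle u_j,a\rangle=\mu_j\Big(\|b_j\|^2-1-\zeta^2\langle y_j,t\rangle+\zeta\theta_j\langle r_j,w\rangle\Big)\le\mu_j\zeta\big(10\zeta-\tfrac12\gamma_{j,q}\big)\le-\zeta^2 .$$
For $l>j$ we have $|\langle u_l,a\rangle|\le3\zeta d$. Therefore
$$\langle\bar u,a\rangle\le-\omega^j\zeta^2+6\zeta d\,\omega^{j+1}=-\tfrac14\omega^j\zeta^2<0 .$$
Thus $\bar u$ exposes exactly the face $S$ of $\operatorname{conv}V$, and $\bar y$ is the projection of $\bar x$. This identifies $G$. After scaling,
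$$\tau\ge\frac{\omega^J\zeta^2}{16d^2}=4\omega^{J+2}\ge\Lambda^{-4J},\qquad \delta^*\ge\frac{\omega\zeta}{2d}=4\omega^2\ge\Lambda^{-2}.$$

*The bit.* Before scaling, the squared distance is $\sum_j\omega^{2j}(1-\mu_j)\le1$. Changing $\theta$ from $1$ to $2$ raises $\|b_J\|^2$ by at least $3\zeta^2$. It therefore lowers $\mu_J$ by at least $2\zeta^2$, and it leaves the other $\mu_j$ unchanged. The distance grows by at least $\omega^{2J}\zeta^2$. After scaling this is $32d\,\omega^{2J+2}>2\Lambda^{-4J}$.

*The local width.* Let $f(a)=\sum_l\langle\zeta x_l-y_l,a\rangle$. This functional vanishes on every $b_l$, on $\mathbb R^D$ and on every $n_l$. Also $f(x_l+\zeta t)=\zeta(1-\langle y_l,t\rangle)\ge0$ for $t\in T_l$. A decoy of level $j$ has $t\ne y_j$, so
$$f(a)\ge\zeta\Big(1-\cos\frac{2\pi}K\Big)\ge\frac{8\zeta}{K^2}\qquad\text{for every decoy }a .$$

The barycentric coordinates on $S$ are $1-\langle x_1,a\rangle$ for $g_0$ and $\langle x_l-x_{l+1},a\rangle$ for $g_l$, with $x_{J+1}=0$. Given a nonempty face $H$ of $S$, let $\varphi$ be the sum of these affine functions over the vertices outside $H$. Then $\varphi(0)\ge0$ and $\|\nabla\varphi\|\le\sqrt J$, so $\varphi\ge-d^2$ on $V$.

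The affine function
$$\varphi+\frac{d^2K^2}{4\zeta}\,f$$
vanishes on $\operatorname{aff}H$ and is at least $1$ on $V\setminus H$. Its gradient has norm at most $d^3K^2/\zeta$. Since $K\le3Rd^2$, $R^2\le2^{R+1}$ and $64J\le8d$, after scaling we obtain
$$\delta_G^{-1}\le\frac{2d^4K^2}{\zeta}\le18R^2d^{11}(64J)^{R+1}\le288\,d^{12}(128J)^R\le\Lambda .\qquad\blacksquare$$

### Proof of Lemma 2

Write $c=c_{j,q}$ and $\gamma=\gamma_{j,q}$. We first show that every point $a$ listed after stage $(j,q)$ has the form
$$a=g_{j-1}+(x_j+\zeta t')+\big(L_{j,q}(p')-hn_j\big)+\psi', \tag{5}$$
where
$$t'\in T_j,\qquad \|p'\|_1\le\Big(1-\frac1{4J}\Big)c,\qquad |h|\le\gamma,\qquad \psi'\in2(J-j)\operatorname{conv}C_j .$$

Such a point is either $g_l$ or a decoy of level $l$, for some $l\ge j$. Put $a'=a-g_{j-1}$, and let $p'$ be its component in $\mathbb R^D$. By (4) and the definition of the $r_i$, the vector $a'$ is orthogonal to $\nu_1,\dots,\nu_{j-1}$. So its height along $n_i$ is $-\langle\beta_i,p'\rangle$ for $i<j$. It has no component along $x_i$ or $Y_i$ for $i<j$, and its component along $x_j$ and $Y_j$ is $x_j+\zeta t'$ for a tag $t'$. This gives (5), with $h$ defined by the height along $n_j$ and with $\psi'$ collecting the components of index above $j$. It remains to check the three bounds.

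*The bound on $p'$.* If $a$ is a decoy, its own $p$ contributes at most $(1-\frac1{2J})c$ to $\|p'\|_1$. The terms $\zeta\theta_ir_i$ contribute at most $3J\sqrt d\,\zeta\le c/(4J)$ in total, by (3).

*The bound on $h$.* We have
$$h=\langle\beta_j-\beta_{j,q},p'\rangle-\langle\nu_j,a'\rangle .$$
The first term is at most $2\eta_{q+1}c=\gamma/2$ in absolute value. If $a$ is a decoy of a later stage of level $j$, then (4) gives $|\langle\nu_j,a'\rangle|\le3\gamma/(2P)$. Otherwise $|\langle\nu_j,a'\rangle|=\zeta\theta_j\|r_j\|^2\le4\zeta$. Both bounds are at most $\gamma/2$.

*The bound on $\psi'$.* Each index $i$ with $j<i\le l$ contributes two elements of $\operatorname{conv}C_j$. One is of the form $x_i+\zeta t$. The other is a multiple of $n_i$ with coefficient at most $1/d+3J\zeta\le1$ in absolute value. The indices above $l$ contribute an element of $2(J-l)C_l\subseteq2(J-l)C_j$. The sum lies in $2(J-j)\operatorname{conv}C_j$.

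Now choose the best decoy of stage $(j,q)$. Its tag scores at least as much as $t'$, by hypothesis. Its $\psi$ scores at least as much as $\psi'$, by convexity. Since $\langle u,L_{j,q}(p)\rangle=\langle\xi,p\rangle$ for every $p\in\mathbb R^D$, its score exceeds that of (5) by at least
$$\big(c\|\xi\|_\infty-\gamma v\big)-\big(\langle\xi,p'\rangle-hv\big)\ \ge\ \frac c{4J}\|\xi\|_\infty-2\gamma|v|\ =\ \frac c{4J}\big(\|\xi\|_\infty-\eta_q|v|\big)\ \ge\ 0 .\qquad\blacksquare$$

### Proof of Proposition 3

Fix the algorithm's random bits. We describe a simulator that answers calls while reading the secrets gradually, and that may abort.

The simulator keeps a current stage $(j,q)$, initially $(1,1)$. It has read the tags of all levels below $j$, the signs of all earlier stages, and some signs of $\sigma_{j,q}$. It handles a query $u$ as follows.

1. Let $\hat t$ be the first tag of maximum score in $T_j$. Test whether $\hat t=y_j$, and abort if so.
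2. In the notation of Lemma 2, $\xi=\xi^0-v\eta_q\sigma_{j,q}$, where $\xi^0$ is known. Call the $i$th sign *good* if it equals $-\operatorname{sign}(v\xi^0_i)$, with $\operatorname{sign}0=1$. A good sign gives $|\xi_i|=|\xi_i^0|+\eta_q|v|$. Read the unread signs in order of decreasing $|\xi_i^0|$, breaking ties by increasing index. At the first good sign, stop and answer.
3. If no unread sign was good, move to the next stage and return to step 1 with the same query. If this changes the level, read the tag of the finished level. If there is no next stage, abort.

*The answer can be computed from what has been read.* Suppose step 2 stops at index $i^*$. Both hypotheses of Lemma 2 hold, so the first maximiser in $V$ is not listed after the current stage. All points of earlier levels are known, and so is $g_{j-1}$.

Each stage of level $j$ is a product set with an additive score and a lexicographic order. Its first maximiser therefore uses the first maximiser of each factor. In particular it uses the tag $\hat t$, because $\hat t\ne y_j$. This determines the first maximiser of every earlier stage of level $j$.

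In the current stage, an unread index $i$ satisfies
$$|\xi_i|\le|\xi^0_i|+\eta_q|v|\le|\xi_{i^*}|,$$
and equality throughout forces $i>i^*$. So the first maximiser of this stage uses an index whose sign has been read. Its coordinates depend on no unread sign. Comparing these finitely many known points gives the true oracle answer.

*Aborting is unlikely.* Given the past, each sign that is read is good with probability $1/2$. Every answered call uses exactly one good sign. An abort in step 3 within $N/4$ calls therefore requires fewer than $N/4$ good signs among all $N$. By Hoeffding's inequality this has probability at most $e^{-N/8}\le1/16$, since $N\ge32$.

Step 1 is executed at most $N/4+JR\le N$ times. Given the past, $y_j$ is uniform over the tags not yet excluded, and at least $K-N=16N$ of these remain. An abort in step 1 therefore has probability at most $1/16$.

The simulator never reads $\theta$. So the event that it does not abort depends only on the other secrets, and it has probability at least $7/8$. On this event the transcript is also a function of the other secrets. The guess is then correct with conditional probability at most $1/2$. The total success probability is at most $\frac18+\frac12\cdot\frac78=\frac9{16}$. $\blacksquare$

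### Proof of Lemma 4

We use Vaidya's cutting-plane method [15], [16, §2.3] in the following form. Let a convex function on a Euclidean ball or standard simplex of dimension $m$ be given by values and subgradients. For $0<\epsilon\le1/2$, the method deterministically makes $O(m\log(m/\epsilon))$ queries and $\operatorname{poly}(m,\log(1/\epsilon))$ arithmetic operations. It returns a queried point whose error is at most $\epsilon$ times the range of the function.

Let $z_Q$ be the minimum-norm point of $Q$. One call gives a point $q_0\in Q$. Let $\mathcal B\supseteq Q$ be the ball of radius $\varrho$ about $q_0$, and put
$$\Phi_Q(u)=\min_{y\in Q}\langle u,y\rangle-\tfrac12\|u\|^2 .$$
This concave function attains its maximum $F(z_Q)$ at $z_Q\in\mathcal B$. One call at $u$, with answer $y$, gives its value and the supergradient $y-u$. On $\mathcal B$ this supergradient has norm at most $2\varrho$, so the range of $\Phi_Q$ is at most $4\varrho^2$.

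Maximise $\Phi_Q$ over $\mathcal B$ with $\epsilon=\alpha^2/16$. Let $\hat u$ be the output, and let $Q'$ be the convex hull of the answers in this run. The same run is a valid run for $\Phi_{Q'}$, whose range on $\mathcal B$ is also at most $4\varrho^2$. Hence
$$\min_{Q'}F=\max_{\mathcal B}\Phi_{Q'}\le\Phi_{Q'}(\hat u)+\tfrac14\alpha^2\varrho^2=\Phi_Q(\hat u)+\tfrac14\alpha^2\varrho^2\le F(z_Q)+\tfrac14\alpha^2\varrho^2 .$$

Each answer $y$ is optimal for some $u$ with $\|u-q_0\|\le\varrho$. So $\langle q_0,y-y'\rangle\le\varrho^2$ for every $y'\in Q$. Expanding $F$ about $q_0$ shows that its range on $Q'$ is at most $2\varrho^2$.

Apply the method again, with $\epsilon=\alpha^2/8$, to the weights on the answers. This uses no calls and gives $z'\in Q'$ with $F(z')-F(z_Q)\le\frac12\alpha^2\varrho^2$. Strong convexity gives $\|z'-z_Q\|\le\alpha\varrho$. Carathéodory's reduction leaves at most $d+1$ answers in the combination. $\blacksquare$

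### Proof of Proposition 5

Let $E$ be the linear space parallel to $G$. Since $z^*$ lies in the relative interior of $G$, we have $z^*\perp E$. If $G\ne Z$, the definition of $\delta_G$ gives a unit vector $f\perp E$ with
$$\langle f,a-z^*\rangle\ge1/\kappa\qquad\text{for }a\in A\setminus G. \tag{6}$$
If $G=Z$, the claims below that an atom lies in $G$ are trivial.

We show that $B$ is always an affinely independent subset of $G$. In step 1, taking the inner product with $f$ shows that the total weight outside $G$ is at most $\kappa\alpha$. The largest weight is at least $1/(d+1)>\kappa\alpha$, so $a_0\in G$.

Consider a later round. The point $p$ lies in $\operatorname{aff}B$, and $\Pi z^*=z^*$. Put $e=z^*-p=\Pi(z^*-a_0)\in E$ and $r=\|e\|$. For every atom $a$,
$$\langle p,a_0-a\rangle=\langle z^*,a_0-a\rangle-\langle e,a_0-a\rangle\le r ,$$
so $0\le g\le r$.

*Step 2 measures the error.* Suppose $r>0$. Let $\vartheta$ be the largest number with $\vartheta e/r\in G-\operatorname{conv}B$. It is positive. Indeed, if $y_0$ is the barycentre of $B$, then for small $t>0$
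$$y_0+te=(1-t)\,\frac{y_0-tp}{1-t}+tz^*\in G .$$

Write $\vartheta e/r=y'-y$, with $y'\in G$ and $y\in\operatorname{conv}B$. Let $H$ be the smallest face containing $y'$. Suppose some $b\in B\cap H$ has positive weight in $y$. Then for small $t>0$ we have $y'+t(y'-b)\in H$ and $y+t(y-b)\in\operatorname{conv}B$. Their difference is $(1+t)(y'-y)$, contradicting the maximality of $\vartheta$.

Hence $y\in\operatorname{conv}(A\setminus H)$, and $\vartheta\ge\delta_G\ge1/\kappa$. Applying $\Pi$ gives
$$e=\frac r\vartheta\,\Pi(y'-a_0),\qquad \frac r\vartheta\le\kappa r. \tag{7}$$
Since $z^*\perp e$, it follows that
$$r^2=-\langle p,e\rangle=\frac r\vartheta\langle p,a_0-y'\rangle\le\kappa rg .$$
Thus $g\le r\le\kappa g$. In particular, the algorithm stops exactly when $p=z^*$.

*Steps 3 and 4 find a new atom of $G$.* We have $\varrho=\kappa^2g\ge\kappa r$, and the convex set $\Pi(Z-a_0)$ contains $0$. So (7) gives $z^*\in Q$. For every atom $a$,
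$$\langle z^*,\ p+\varrho\,\Pi(a-a_0)\rangle=\|z^*\|^2+\varrho\langle z^*,a-a_0\rangle\ge\|z^*\|^2 .$$
Therefore $z^*$ is the minimum-norm point of $Q$, and $\|z'-z^*\|\le\alpha\varrho$.

Take the inner product of $z'-z^*$ with $f$. Since $\Pi f=f$ and $f\perp e$, inequality (6) gives
$$\sum_{a\notin G}\lambda_a\le\kappa\alpha .$$
On the other hand, $r\ge g$ gives
$$\sum_a\lambda_a\|\Pi(a-a_0)\|\ge\frac{\|z'-p\|}{\varrho}\ge\frac r\varrho-\alpha\ge\frac1{2\kappa^2}.$$
The sum has at most $d+1$ terms, so its largest term is at least $2\kappa\alpha$. The chosen atom therefore has $\Pi(a-a_0)\ne0$, and it has $\lambda_a>\kappa\alpha$ because $\operatorname{diam}Z\le1$. It lies in $G\setminus\operatorname{aff}B$.

Each solve enlarges $B$, and $|B|\le\dim G+1$. Lemma 4 bounds the cost of each solve. $\blacksquare$

### Proof of Theorem 6

For the upper bound, run whichever is cheaper: Lemma 4 on $Z$ with $\alpha=\varepsilon$ (if $\varepsilon>0$), or Algorithm 1. Since $d\le1/\varepsilon$ and $d\le\kappa$, the cost is $O(d\ell)$.

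For the lower bound, put $\Lambda_0=\min\{\kappa,\varepsilon^{-1/4}\}\ge d^{32}$ and
$$J=\min\Big\{s-1,\ \Big\lfloor\frac d8\Big\rfloor,\ \Big\lfloor\frac{\log(1/\varepsilon)}{4\log\Lambda_0}\Big\rfloor\Big\}\ge1 .$$
The last term is omitted when $\varepsilon=0$. If $\Lambda_0=\varepsilon^{-1/4}$, then $J\log\Lambda_0\ge\ell/4$. If $\Lambda_0=\kappa$, then $J\ge\min\{s/16,\ \log(1/\varepsilon)/(8\log\kappa)\}$. In both cases $J\log\Lambda_0\ge\ell/16$.

Let $R$ be the largest integer with $\Lambda=d^{14}(128J)^R\le\Lambda_0$. Since $128J\le d^2$, we have $R\ge1$ and $(128J)^R\ge\Lambda_0/d^{16}\ge\Lambda_0^{1/2}$. Since $128J\le s^8$, it follows that $R\ge\log\Lambda_0/(16\log s)$. Also $R=O(\log\kappa)$, which bounds $|V|$.

By Lemma 1, every instance with these parameters has $\dim G=J<s$ and $\delta_G\ge1/\kappa$. Moreover $\Lambda^{-4J}\ge\varepsilon$. So an estimate of $\delta^*$ to within $\varepsilon$, together with the other secrets, determines $\theta$. By Proposition 3, success with probability $2/3$ requires more than
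$$\frac{JRD}4\ \ge\ \frac{JRd}8\ \ge\ \frac{d\,\ell}{2048\log s}$$
calls. $\blacksquare$

### Proof of Corollary 7

For (a), take $J=\lfloor d/8\rfloor$ and $R=1$. Then $|V|=\operatorname{poly}(d)$ and $\Lambda\le d^{16}$. Lemma 1 and Proposition 3 give the lower bound $JD/4=\Omega(d^2)$. The upper bound is Lemma 4.

For (b), use the instances from the proof of Theorem 6, which have $\tau\ge\Lambda^{-4J}\ge\varepsilon$. The optimum lies in the relative interior of a simplex that contains no other atom. So its support contains the atom corresponding to $g_J$. Given the other secrets, the support determines $\theta$, and Proposition 3 applies. $\blacksquare$
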